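# How Many Users Is a Fake User Worth? Optimal Poisoning Robustness of Augmented Shuffle Protocols for Key-Value Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented shuffle protocols for DP (Differential Privacy) resist data poisoning by letting the shuffler generate the noise. For KV (Key-Value) data with up to $\kappa$ pairs per user, however, the existing protocol lets one fake user promote a key as much as $\kappa$ genuine users. We determine how far this factor can be reduced when the shuffler only adds dummies to opaque ciphertexts and shuffles them. For estimators that add up a weight for each message, we find the exact optimum as the number $d$ of keys grows. With $d^a$ dummies and $1\le s<a<s+1\le\kappa+1$, it is $s/\mathbb E\min\{\mathrm{Bin}(\kappa,s/\kappa),s\}$. For subquadratically many dummies, this tends to $e/(e-1)$ as $\kappa$ grows. We then bypass this barrier with a non-additive estimator. It achieves the factor $1+\gamma$ for any $\gamma>0$, with a number of dummies nearly linear in $d$. It is unbiased, has central-model variance up to a constant, and is robust to collusion with users. Finally, for arbitrary estimators and $m$ separately shuffled messages per user, the optimal factor on a single key is $1+\sqrt{\kappa/m}$ up to logarithmic factors.

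## I. Introduction

Distributed DP protocols collect statistics from users who cannot be trusted to follow instructions. When users add the noise, a fake user can gain far more influence than a genuine one [4]–[6]. The augmented shuffle model [2] limits this influence by moving the noise to the shuffler, which mixes encrypted dummies into the users' ciphertexts. It needs only a PKE (Public Key Encryption) scheme.

Murakami, Sei, and Eriguchi [1] extend this approach to KV data using padding-and-sampling [3]. Each user reports one of her $\kappa$ pairs, and the report is given weight $\kappa$. A fraction $\lambda$ of fake users can then raise the estimated frequency $\Phi_k$ of a key by $\lambda(\kappa-\Phi_k)$, plus a filtering term [1, Theorem 11]. Lying about their inputs would give them only $\lambda(1-\Phi_k)$. Thus, a fake user is worth $\kappa$ users.

The obvious repairs fail. If users send all $\kappa$ pairs, a fake user repeats one pair $\kappa$ times. If they send one bit per key, she claims all $d$ keys. If they send the whole set as one message, the shuffler needs about $d^\kappa$ dummies.

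We therefore ask: *what is the least possible worth of a fake user, and what does it cost in dummies and messages?*

### A. Technical Overview

**Our Protocol.** A legal input uses each key at most once and has at most $\kappa$ keys. Our DEM (Double-Encoding-with-Minimum) protocol encodes each input twice, so that each encoding enforces one of these constraints. The two resulting histograms agree on genuine data, and the shuffler gives them identical noise. Their coordinatewise minimum is therefore unbiased, and it enforces both constraints on fake data.

**Technical Novelty.** Our main technical result is the exact lower bound for additive estimators. It allows arbitrary alphabets, randomized encoders, signed weights, and correlated dummies. We show that robustness to large target sets bounds the Euclidean norms of the weights. Privacy then forces each message to carry significant weight on at most $s$ of the user's keys. Comparing an attack on one key with an attack on many keys gives the sharp constant.

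### B. Our Contributions

- We determine the optimal factor for additive estimators as a function of the number of dummies (Section V).
- We give a protocol with factor $1+\gamma$, which also removes the sampling variance of [1] (Section VI).
- We give nearly matching bounds in the number of messages, for arbitrary estimators (Section VII).

The proofs are in Appendices A to C.

## II. Related Work

**Shuffle DP.** The augmented shuffle protocols of [1], [2] achieve essentially factor $1$ when each user holds one item. A later protocol combines trusted processors with a count-min sketch [7]. In that sketch, a minimum mitigates hash collisions, whereas ours intersects two constraints. Ghazi et al. [9] use correlated messages to separate the noise that hides messages from the noise that affects accuracy. Our noise step has the same purpose.

**Poisoning Attacks.** We use the gain defined in [4], [5]. Cheu et al. [6] prove lower bounds on manipulation in the local model, and Wang et al. [8] study defenses in the shuffle model. To our knowledge, the trade-off between gain and dummies has not been determined before.

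**Cryptographic Protocols.** Prio [10] and Poplar [11] reject malformed inputs and so achieve factor $1$. Their servers hold secret shares and jointly run a validity check. Our shuffler holds no shares and receives nothing from the data collector. Our lower bounds do not apply to those systems.

**Combinatorial and Statistical Tools.** Our first encoding adapts the expander-based membership scheme of Buhrman et al. [12]. The constant in Section V is known from correlation gaps and contention resolution for uniform matroids [13], [14]. The ratio $e/(e-1)$ also arises when coverage functions approximate $\min\{|T|,\kappa\}$ [15], which corresponds to messages with nonnegative weight on a single key. Section VII builds on the two-point argument for contamination [19], the duality behind optimal affine estimators [20], the entropy bound for random access codes [21], and Fourier sampling [22].

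## III. Preliminaries

### A. Notations

There are $n$ genuine users and $d\ge\max\{\kappa,2\}$ keys. An input $x$ is a possibly empty set of at most $\kappa$ pairs $(k,v)\in[d]\times\{-1,1\}$ with distinct keys. Real values can first be randomly rounded, as in [1]. A user with more than $\kappa$ pairs can keep a random subset of size $\kappa$, which causes the same bias as padding-and-sampling.

Let $H_{k,v}$ be the number of genuine users holding $(k,v)$. The frequency and mean of key $k$ are
$$\Phi_k=\frac{H_{k,1}+H_{k,-1}}n,\qquad \Psi_k=\frac{H_{k,1}-H_{k,-1}}{n\Phi_k}.$$
For a vector $w$, write $w(T)=\sum_{k\in T}w_k$. We write $\mathbf 1_x$ for an indicator vector and $z_+=\max\{z,0\}$.

### B. Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP in a user's input if
$$\Pr[\mathcal M(x)\in S]\le e^\varepsilon\Pr[\mathcal M(x')\in S]+\delta$$
for all inputs $x,x'$ and events $S$. We assume $0<\varepsilon\le1$ and $0<\delta\le1/2$.

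We use the following facts about the discrete Gaussian $\mathcal N_{\mathbb Z}(0,\sigma^2)$ and zCDP (zero-Concentrated DP) [16], [17].

- The distribution is symmetric, has variance at most $\sigma^2$, and satisfies $\Pr[|Z|\ge t]\le2e^{-t^2/(2\sigma^2)}$.
- Adding independent copies to an integer vector of $\ell_2$-sensitivity $\Delta_2$ is $\Delta_2^2/(2\sigma^2)$-zCDP.
- zCDP parameters add under composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta_0)},\delta_0)$-DP for every $\delta_0\in(0,1)$.

### C. Augmented Shuffle Model

**Definition 1 (Protocol with $m$ queues).** A protocol has finitely many public coins and $m$ queues. Queue $j$ has a finite alphabet $\mathcal Y_j$ of *labels*, including a blank $\bot$.

1. Each user applies a common, possibly randomized encoder to obtain labels $Y_1(x),\dots,Y_m(x)$. She sends one ciphertext per queue, encrypted under the data collector's key.
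2. Independently of the uploads, the shuffler draws dummy labels and a side message from any joint distribution. It encrypts the dummies, shuffles each queue separately, and forwards everything.
3. The data collector decrypts and reads malformed messages as $\bot$. Its view consists of the label counts, the side message, and the number of uploads.

The protocol *uses $N$ dummies* if their expected number is at most $N$ for every value of the public coins.

The side message does not depend on the data, so it can be regarded as one more dummy. The local-noise-free and common-hash protocols in [1], with the recommended sampling probability $1$, are examples with $m=1$. The interactive filter of [1] is outside this model.

**Definition 2 (Additive estimator).** An estimator is *additive* if
$$(\text{number of uploads})\cdot\hat\Phi=a_0+\sum_j\sum_{y\in\mathcal Y_j}(\text{count of }y\text{ in queue }j)\,a_j(y).$$
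The weights $a_j(y)\in\mathbb R^d$ may depend on the public coins and the number of uploads. The term $a_0$ may also depend on the side message.

## IV. Collusion and Poisoning Attacks

### A. Collusion with Users

The two servers are semi-honest and do not collude with each other. We call a protocol *$(\varepsilon,\delta)$-private* if the data collector's view is $(\varepsilon,\delta)$-DP in each user's input, for all public coins and all fixed uploads of the other users. This covers collusion with every other user.

All labels are padded to equal length. The shuffler therefore learns nothing from its view under IND-CPA security.

### B. Data Poisoning Attacks

The attacker chooses a target set $T\subseteq[d]$ and adds $n'$ fake users. They see the public coins and may put any label in each queue. Let $\lambda=n'/(n+n')$.

We call a protocol *unbiased* if $\mathbb E\hat\Phi=\Phi$ whenever all users follow it. Its maximum frequency gain $G_\Phi^{\max}$ is the largest value of $\mathbb E\hat\Phi(T)-\Phi(T)$ under attack.

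**Definition 3 (Amplification).** The *amplification* of an unbiased protocol is the least $g$ such that, for all data, $n'$, and $T$,
$$G_\Phi^{\max}\le\lambda\bigl(g\min\{|T|,\kappa\}-\Phi(T)\bigr).$$

Fake users can always submit legal inputs, so $g\ge1$. Padding-and-sampling has $g=\kappa$.

## V. Additive Protocols

Section V-A describes our noise step. Section V-B gives an additive protocol, and Section V-C shows that it is optimal.

### A. Dummies with Cancellation

Consider a deterministic encoder with $L=\sum_j|\mathcal Y_j|$ labels. A *decoder* is a linear map that sends the label counts of every legal input $x$ to $\mathbf 1_x$. Set
$$\rho=\frac{\varepsilon^2}{9\ln(2/\delta)},\quad \sigma_1^2=\frac{2m}\rho,\quad \sigma_2^2=\frac{2\kappa}\rho,\quad \mu=\left\lceil\sigma_1\sqrt{2\ln(16L/\delta)}\right\rceil.$$

For each label, including the blanks, the shuffler draws from $\mathcal N_{\mathbb Z}(0,\sigma_1^2)$, clips the result to $[-\mu,\mu]$, and adds $\mu$. This gives the vector $Z$ of dummy counts. It also draws $\xi\sim\mathcal N_{\mathbb Z}(0,\sigma_2^2)^{2d}$.

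For each decoder $M$ in use, the side message contains $\xi-MZ$, with the same $\xi$ every time. If $c$ denotes the users' label counts, the data collector can compute
$$M(c+Z)+(\xi-MZ)=Mc+\xi.$$

**Lemma 1.** *This procedure is $(\varepsilon,\delta)$-private for any number of decoders. It uses $L\mu=O(L\sqrt m\log(L/\delta)/\varepsilon)$ dummies.*

If the estimates will be shown to the shuffler, the data collector adds its own independent copy of $\xi$.

### B. Block Protocol

For integers $1\le s\le\kappa$, define
$$p(\kappa,s)=\frac1s\,\mathbb E\min\{\mathrm{Bin}(\kappa,s/\kappa),s\},$$
and let $p(\kappa,0)=0$.

**Lemma 2.** *Let $1\le s\le\kappa$, $\gamma\in(0,1]$, and $g=(1+\gamma)/p(\kappa,s)$. There are an integer $r\ge1$ and blocks $B_1,\dots,B_m\subseteq[d]$, with $m=O(\kappa\log d/(s\gamma^2))$, such that:*

1. *Each key lies in at most $gr$ blocks, and $ms\le gr\kappa$.*
2. *For any set of at most $\kappa$ keys, each key can be assigned to exactly $r$ blocks containing it, so that no block receives more than $s$ keys.*

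**Protocol.** A label of queue $j$ is a set of at most $s$ pairs with distinct keys in $B_j$. The empty set serves as $\bot$. Each user distributes her pairs as in Lemma 2. The decoder gives each occurrence of a pair weight $1/r$, and the shuffler acts as in Section V-A.

**Theorem 1.** *The block protocol is additive, unbiased, and $(\varepsilon,\delta)$-private. Its amplification is at most $(1+\gamma)/p(\kappa,s)$. It uses $(2d+1)^s\cdot\mathrm{poly}(\kappa,1/\gamma,1/\varepsilon,\log(d/\delta))$ dummies.*

### C. Limitations

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0\le s\le\kappa$ be an integer, let $\eta\in(0,1/2]$, and let $d\ge\kappa^2\eta^{-10}$. Suppose that an unbiased, additive, $(\varepsilon,\delta)$-private protocol uses $N$ dummies, where*
$$e^\varepsilon(N+1)\le\eta\left(\frac{\eta^2d}{\kappa^3}\right)^{s+1}.$$
*Then, regardless of its variance and its number of queues, its amplification $g$ satisfies*
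$$1/g\le p(\kappa,s)+C(\eta+\delta).$$

**Corollary 1.** *Fix $\kappa$, $\varepsilon$, and a non-integer $a\in(0,\kappa+1)$, and let $\delta=d^{-\Theta(1)}$. As $d\to\infty$, the optimal amplification of unbiased, additive, private protocols with $d^a$ dummies tends to $1/p(\kappa,\lfloor a\rfloor)$. This limit is at most $1+\gamma$, for $\gamma\in(0,1]$, only if $a=\Omega(\min\{\kappa,\gamma^{-2}\})$.*

The optimum is thus a step function of the exponent $a$.

| Exponent $a$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(s,s+1)$ |
|---|---|---|---|---|---|
| Optimum as $\kappa\to\infty$ | $\infty$ | $e/(e-1)\approx1.582$ | $1.371$ | $1.289$ | $(1-s^se^{-s}/s!)^{-1}$ |

## VI. Double-Encoding-with-Minimum Protocol

### A. Technical Motivation and Overview

Theorem 2 reflects a conflict between two targets. Many small blocks rarely overflow, so they limit the gain on one key. However, their total capacity far exceeds $\kappa$. Limiting the total capacity causes overflows, and each key then needs spare blocks that a fake user can fill.

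An additive estimator must compromise between these designs. The DEM protocol uses both and takes the smaller estimate.

### B. Details

**Lemma 3.** *For $\gamma\in(0,1]$, there are integers $r\le D\le(1+\gamma)r$, with $D=O(\log d/\gamma)$, and $O(\kappa\log d/\gamma^2)$ blocks with the following properties. Each key lies in exactly $D$ blocks. For any set of at most $\kappa$ keys, each key can be assigned to $r$ blocks containing it, with no block used twice.*

There is one *block queue* for each block. Its labels are $\bot$ and the pairs whose key lies in that block. There are also $\kappa$ *free queues*, whose labels are $\bot$ and all pairs. Let $M_1$ count the pairs in the block queues with weight $1/r$. Let $M_2$ count the pairs in the free queues with weight $1$.

**Algorithm 1 (DEM protocol).**

1. **User:** Place each pair in $r$ block queues, as in Lemma 3, and in one free queue of its own. Put $\bot$ in the remaining queues. Encrypt and upload.
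2. **Shuffler:** Run the procedure of Section V-A with decoders $M_1$ and $M_2$.
3. **Data collector:** Compute $\hat H=\min\{M_1c+\xi,\,M_2c+\xi\}$ coordinatewise. Output
$$\hat\Phi_k=\frac{\hat H_{k,1}+\hat H_{k,-1}}{\text{number of uploads}},\qquad \hat\Psi_k=\frac{\hat H_{k,1}-\hat H_{k,-1}}{\hat H_{k,1}+\hat H_{k,-1}},$$
with $\hat\Psi_k=0$ if its denominator vanishes.

The placement in step 1 is a bipartite matching and can be computed in polynomial time.

### C. Theoretical Properties

**Theorem 3 (Privacy, accuracy, and efficiency).** *The DEM protocol is $(\varepsilon,\delta)$-private and unbiased, and*
$$\mathbb V[\hat\Phi_k]\le\frac{36\kappa\ln(2/\delta)}{\varepsilon^2n^2}.$$
*Each user sends $O(\kappa\log d/\gamma^2)$ ciphertexts. The shuffler uses $d\cdot\mathrm{poly}(\kappa,1/\gamma,1/\varepsilon,\log(d/\delta))$ dummies.*

This variance has the order of the central Gaussian mechanism. The variance in [1, Theorem 12] contains a sampling term $\Phi_k(\kappa-1)/n$, which is absent here.

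**Theorem 4 (Robustness).** *Under any attack, $\hat H=H+\xi+F$, where $F$ depends only on the fake uploads and satisfies*
$$F\ge0,\qquad F_{k,1}+F_{k,-1}\le(1+\gamma)n'\ \text{ for all }k,\qquad \sum_{k,v}F_{k,v}\le\kappa n'.$$
*Consequently,*
$$G_\Phi^{\max}\le\lambda\bigl(\min\{(1+\gamma)|T|,\kappa\}-\Phi(T)\bigr),$$
*and the amplification is at most $1+\gamma$. With one block per key and $D=r=1$, it is exactly $1$, at the cost of $d+\kappa$ ciphertexts per user.*

**Mean Gain.** The mean gain in [1] is evaluated through a ratio of expectations. By Theorem 4, this ratio exceeds $\Psi_k$ by at most
$$\frac{(1+\gamma)\lambda(1-\Psi_k)}{(1-\lambda)\Phi_k+(1+\gamma)\lambda}.\tag{1}$$
For a single target, the expression in [1] has $\kappa$ in place of $1+\gamma$.

**Large Domains.** The keys can first be mapped to $[d']$ by a public universal hash function, with each user keeping one pair per hash value. With probability at least $1-|T|(n\kappa+|T|)/d'$, no target collides with another target or with another key in the data. On that event, the accuracy and gain bounds hold for $T$, with costs determined by $d'$. This variant answers queries about given keys but does not list the popular ones.

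## VII. The Number of Queues

We now allow arbitrary estimators and show that nearly $\kappa$ queues are necessary for a constant factor.

Let every alphabet have size at most $A$, where $A\ge2$. Fix the public coins. For input distributions $P_0$ and $P_1$, let
$$\Delta(P_0,P_1)=\max_j\mathrm{TV}\bigl(Y_j(P_0),Y_j(P_1)\bigr),$$
where TV is total variation distance. The next lemma shows that only these marginal distances matter to the attacker, even if a user's labels are correlated.

**Lemma 4.** *Let $\eta\in(0,1)$, and suppose that*
$$n'\ge n\Delta(P_0,P_1)+\sqrt{2nA\ln(mA/\eta)}+A.$$
*Then there are two attacks, one for genuine data drawn from $P_0^n$ and one for $P_1^n$, whose resulting views are within total variation distance $2\eta$.*

**Theorem 5.** *Consider any protocol with $m$ queues and any estimator. Suppose that $n'\ge2\sqrt{2nA\ln(20mA)}+2A$. Then there are a key $k$, an input distribution $P$, and an attack such that, for genuine data drawn from $P^n$, with probability at least $2/5$,*
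$$\left|\hat\Phi_k-\Pr_{x\sim P}[x\text{ has key }k]\right|\ge\min\left\{\frac12,\ \frac{n'}{18n}\sqrt{\frac\kappa{m\ln A}}\right\}.$$

For fixed $\lambda$, $m$, and $A$, the hypothesis holds for all large $n$.

**Theorem 6.** *For every $m\ge1$, there is an unbiased, additive, $(\varepsilon,\delta)$-private frequency protocol with at most $m$ queues and $A\le4d$ in which any upload contributes*
$$O\left(1+\sqrt{\kappa\log d/m}\right)$$
*in absolute value to the estimated count of each key. For $m=1$, the contribution is at most $\sqrt\kappa$. The variance of $\hat\Phi_k$ tends to zero as $n\to\infty$.*

For alphabets of size polynomial in $d$, Theorems 5 and 6 and the trivial lower bound $1$ match up to a factor $O(\log d)$. In particular, the factor $\kappa$ on a single key is suboptimal even with one message.

## VIII. Conclusion

The worth of a fake user can be reduced from $\kappa$ to $1+\gamma$ without validity proofs or a reply from the data collector. Additive estimators need $d^{\Omega(\min\{\kappa,\gamma^{-2}\})}$ dummies for this, whereas the minimum of two estimates needs nearly linearly many.

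Our results are theoretical, and we have not run experiments. The DEM protocol sends more ciphertexts per user than [1], and without hashing it does not retain the sublinear dependence on $d$ of [1]. Our lower bounds do not cover sampling by the shuffler or interaction between the servers. The exact additive optimum for $d$ close to $\kappa$ and the logarithmic gap in Section VII remain open.

## References

[1] T. Murakami, Y. Sei, R. Eriguchi, "Augmented shuffle differential privacy protocols for large-domain categorical and key-value data," NDSS 2026, arXiv:2509.02004.

[2] T. Murakami, Y. Sei, R. Eriguchi, "Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy," IEEE S&P 2025.

[3] X. Gu, M. Li, Y. Cheng, L. Xiong, Y. Cao, "PCKV: Locally differentially private correlated key-value data collection with optimized utility," USENIX Security 2020.

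[4] X. Cao, J. Jia, N. Z. Gong, "Data poisoning attacks to local differential privacy protocols," USENIX Security 2021.

[5] Y. Wu, X. Cao, J. Jia, N. Z. Gong, "Poisoning attacks to local differential privacy protocols for key-value data," USENIX Security 2022.

[6] A. Cheu, A. Smith, J. Ullman, "Manipulation attacks in local differential privacy," IEEE S&P 2021.

[7] T. Murakami, Y. Sei, R. Eriguchi, "Fully oblivious differential privacy for frequency estimation in the augmented shuffle model with trusted processors," arXiv:2606.09402.

[8] S. Wang et al., "Defense against poisoning attacks under shuffle-DP," arXiv:2605.00625.

[9] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh, "Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead," ICML 2020.

[10] H. Corrigan-Gibbs, D. Boneh, "Prio: Private, robust, and scalable computation of aggregate statistics," NSDI 2017.

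[11] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, Y. Ishai, "Lightweight techniques for private heavy hitters," IEEE S&P 2021.

[12] H. Buhrman, P. B. Miltersen, J. Radhakrishnan, S. Venkatesh, "Are bitvectors optimal?" SIAM J. Comput., 2002.

[13] Q. Yan, "Mechanism design via correlation gap," SODA 2011.

[14] D. Kashaev, R. Santiago, "A simple optimal contention resolution scheme for uniform matroids," Theor. Comput. Sci., 2023.

[15] N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh, "On the approximation of submodular functions," arXiv:1304.4948.

[16] C. Canonne, G. Kamath, T. Steinke, "The discrete Gaussian for differential privacy," NeurIPS 2020.

[17] M. Bun, T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC 2016.

[18] J. Vondrák, "A note on concentration of submodular functions," arXiv:1005.2791.

[19] M. Chen, C. Gao, Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," Ann. Statist., 2018.

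[20] D. Donoho, "Statistical estimation and optimal recovery," Ann. Statist., 1994.

[21] A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani, "Dense quantum coding and quantum finite automata," J. ACM, 2002.

[22] J. Bruck, R. Smolensky, "Polynomial threshold functions, AC⁰ functions, and spectral norms," SIAM J. Comput., 1992.

## Appendix A. Proofs of Statements in Section V

We twice use the following consequence of Hölder's inequality:
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}.\tag{2}$$
For $B\sim\mathrm{Bin}(\kappa,s/\kappa)$ with $s\ge1$, we also have
$$1-p(\kappa,s)=\frac{\mathbb E|B-s|}{2s}\le\frac1{2\sqrt s}.\tag{3}$$
In particular, $p(\kappa,s)\ge1/2$.

### A. Proof of Lemma 1

Let $e_x$ be the victim's label counts. After the other users' labels are subtracted, the view consists of $e_x+Z$ and the vectors
$$\xi-MZ=(\mathbf 1_x+\xi)-M(e_x+Z).$$
It is therefore a function of $(e_x+Z,\ \mathbf 1_x+\xi)$.

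The squared $\ell_2$-sensitivities of $e_x$ and $\mathbf 1_x$ are at most $2m$ and $2\kappa$. Without clipping, this pair is $\rho$-zCDP, and hence $(\varepsilon,\delta/2)$-DP. Clipping changes $Z$ with probability at most $2Le^{-\mu^2/(2\sigma_1^2)}\le\delta/8$. The resulting additive privacy parameter is at most $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$.

By symmetry, each label receives $\mu$ dummies in expectation. ∎

### B. Proof of Lemma 2

Let $q=s/\kappa$, $p=p(\kappa,s)$, and $\zeta=\gamma/5$. Set
$$m=\left\lceil\frac{4\ln(5d)}{\zeta^2q}\right\rceil,\qquad D=mq,\qquad r=\lfloor(1-\zeta)Dp\rfloor.$$
Put each key in each block independently with probability $q$. By the Chernoff bound, some key lies in more than $(1+\zeta)D$ blocks with probability at most $de^{-\zeta^2D/3}\le1/5$.

For a set $S$ of $i\le\kappa$ keys, let $f(S)=\sum_j\min\{s,|S\cap B_j|\}$. The function $i\mapsto\mathbb E\min\{s,\mathrm{Bin}(i,q)\}$ is concave and vanishes at zero. Hence $\mathbb Ef(S)\ge iDp$.

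As a function of the independent membership bits, $f(S)$ is monotone and submodular with marginals in $[0,1]$. Such nonnegative functions satisfy $\Pr[f\le(1-\zeta)\mathbb Ef]\le e^{-\zeta^2\mathbb Ef/2}$ [18]. Thus, $f(S)<r|S|$ for some $S$ with probability at most $\sum_{i\ge1}d^i(5d)^{-i}=1/4$. Fix blocks for which neither failure occurs.

Since $\zeta Dp\ge1$, we have $r\ge(1-2\zeta)Dp$. Also $(1+\zeta)/(1-2\zeta)\le1+\gamma$ and $ms=D\kappa$. This proves the first claim.

For the second, let $X$ be a set of at most $\kappa$ keys. Build a network with capacity $r$ from the source to each key of $X$, capacity $1$ from a key to each block containing it, and capacity $s$ from each block to the sink. Its minimum cut is
$$\min_{S\subseteq X}\bigl(r|X\setminus S|+f(S)\bigr)=r|X|.$$
An integral maximum flow gives the assignment. ∎

### C. Proof of Theorem 1

Each genuine pair occurs $r$ times with weight $1/r$, and $\mathbb E\xi=0$. The estimator is therefore unbiased.

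By Lemma 2, any upload contributes at most $g$ to each key and at most $ms/r\le g\kappa$ in total. All contributions are nonnegative, so it contributes at most $g\min\{|T|,\kappa\}$ to $T$. Lemma 1 with $L\le m(2d+1)^s$ gives the remaining claims. ∎

### D. Proof of Theorem 2

Let $\omega$ denote the public coins. Identify a set of keys with the input that gives each of them value $1$. Define
$$b_j(y)=a_j(y)-\mathbb E[a_j(Y_j(\emptyset))\mid\omega],\qquad h_j(T)=\max_{y\in\mathcal Y_j}b_j(y)(T).$$
We have $h_j(T)\ge0$, because $b_j(Y_j(\emptyset))$ has conditional mean zero.

A fake user can choose a maximizing label in every queue. Unbiasedness and Definition 3 therefore give
$$\sum_j\mathbb E\,b_j(Y_j(x))=\mathbf 1_x,\qquad \sum_j\mathbb E\,h_j(T)\le g\min\{|T|,\kappa\}.\tag{4}$$

Let $X$ be the set formed by $\kappa$ independent uniform draws from $[d]$. Put $v_j=b_j(Y_j(X))$ and $W_j=v_j(X)$. By (4),
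$$\sum_j\mathbb EW_j=\mathbb E|X|\ge\kappa(1-\kappa/d)\ge\kappa(1-\eta).\tag{5}$$
We bound the left-hand side from above in four steps.

**Step 1: The weights have bounded norm.** For every fixed $T$, (4) gives $\sum_j\mathbb Ev_j(T)\ge0$ and $\sum_j\mathbb E[v_j(T)_+]\le g\kappa$. Hence $\sum_j\mathbb E|v_j(T)|\le2g\kappa$.

Apply this to a uniformly random $T$ and to its complement. For a uniform sign vector $\chi$, we obtain $\sum_j\mathbb E|\langle v_j,\chi\rangle|\le4g\kappa$. By (2), $\mathbb E_\chi|\langle v,\chi\rangle|\ge\|v\|_2/\sqrt3$. Therefore
$$\sum_j\mathbb E\|v_j\|_2\le7g\kappa.\tag{6}$$

**Step 2: A label carries at most $s$ keys.** Fix $\omega$ and $j$. Call a key $k$ *heavy* for $y$ if $|b_j(y)_k|>(\eta/\kappa)\|b_j(y)\|_2$. Each label has at most $\kappa^2/\eta^2$ heavy keys. Let $S(x)$ be the set of labels with more than $s$ heavy keys in $x$. For each fixed $y$,
$$\Pr[y\in S(X)]\le\left(\frac{\kappa^3}{\eta^2d}\right)^{s+1}.$$

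Let $\nu(y)$ be the expected number of copies of $y$ among the dummies of queue $j$ and the label $Y_j(\emptyset)$. Then $\sum_y\nu(y)\le N+1$.

Consider the event that queue $j$ contains a label of $S(x)$ after the other users' labels are removed. Privacy between inputs $x$ and $\emptyset$ gives
$$\Pr[Y_j(x)\in S(x)]\le e^\varepsilon\nu(S(x))+\delta.$$
Average over $X$ and use the hypothesis on $N$. The event $\mathcal E_j=\{Y_j(X)\in S(X)\}$ then has probability at most $\eta+\delta$.

Put $u_{j,k}=h_j(\{k\})\ge0$. Let $\mathrm{Top}_j$ be the sum of the $s$ largest values $u_{j,k}$ among the $\kappa$ draws. Outside $\mathcal E_j$, separating the heavy keys of $X$ from the others gives
$$W_j\le\mathrm{Top}_j+\eta\|v_j\|_2.\tag{7}$$

**Step 3: An attack on many keys caps $W_j$.** Let $K=\lceil\eta^{-2}\rceil$. Given $\omega$, take $K$ independent copies $(X^i,(v_j^i)_j)$, and let $W_j^i=v_j^i(X^i)$. Put
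$$T=\bigcup_iX^i,\qquad \Gamma_j=\mathbb E\bigl[\max_i(W_j^i)_+\mid\omega\bigr].$$
The set $T$ is independent of $\omega$, and
$$h_j(T)\ge\max_i(W_j^i)_+-\sum_i|v_j^i(T\setminus X^i)|.$$
The draws in the other copies are uniform and independent of $v_j^i$. Thus,
$$\mathbb E|v_j^i(T\setminus X^i)|\le\frac{K\kappa}d\,\mathbb E\|v_j\|_1\le\frac{K\kappa}{\sqrt d}\,\mathbb E\|v_j\|_2.$$
Using (4), (6), and $d\ge\kappa^2\eta^{-10}$, we get
$$\sum_j\mathbb E\Gamma_j\le g\kappa\left(1+\frac{7K^2\kappa}{\sqrt d}\right)\le g\kappa(1+28\eta).\tag{8}$$

Now condition on $\omega$. Let $Q(z)=\Pr[W_j>z]$ and $c_j=\inf\{z\ge0:Q(z)\le\eta\}$. Since $(1-\eta)^K\le\eta$, concavity gives
$$1-(1-Q)^K\ge(1-\eta)\min\{1,Q/\eta\}.$$
Integrating over $z\ge0$ yields
$$\Gamma_j\ge(1-\eta)\left(c_j+\frac{\mathbb E(W_j-c_j)_+}\eta\right).\tag{9}$$

**Step 4: Comparing the two attacks.** Keep $\omega$ and $j$ fixed. Sort the keys in decreasing order of $u_{j,k}$. Realize the $i$-th draw as the key in position $\lceil dt_i\rceil$, where the $t_i$ are independent and uniform in $(0,1]$. Call the draw *marked* if $t_i\le q=s/\kappa$. Let
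$$\alpha=\Pr[\mathrm{Bin}(\kappa-1,q)\le s-1],\qquad \beta=\Pr[\mathrm{Bin}(\kappa,q)>s].$$
For $s\ge1$, we have $\mathbb E\min\{\mathrm{Bin}(\kappa,q),s\}=\kappa q\alpha+s\beta$. Hence $\alpha+\beta=p(\kappa,s)$, which also holds for $s=0$.

The sum $\mathrm{Top}_j$ uses the $s$ draws with the smallest $t_i$. Suppose that at most $s$ draws are marked and that draw $i$ is used. Then at most $s-1$ *other* draws are marked. This is immediate if $i$ is marked. If it is not, all marked draws precede it, and the claim again follows.

That condition on the other draws has probability $\alpha$ and is independent of $t_i$. With $\bar u_j=d^{-1}\sum_ku_{j,k}$, we conclude that
$$\mathbb E\bigl[\mathrm{Top}_j\cdot\mathbf 1\{\text{at most }s\text{ draws are marked}\}\bigr]\le\alpha\kappa\bar u_j.$$

If $\mathcal E_j$ occurs or more than $s$ draws are marked, bound $\min\{W_j,c_j\}$ by $c_j$. Otherwise, use (7). This gives
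$$\mathbb E\min\{W_j,c_j\}\le(\beta+\eta+\delta)c_j+\alpha\kappa\bar u_j+\eta\,\mathbb E\|v_j\|_2.$$
Adding $\mathbb E(W_j-c_j)_+$ and applying (9), we obtain
$$\mathbb EW_j\le\frac{\beta+2\eta+\delta}{1-\eta}\,\Gamma_j+\alpha\kappa\bar u_j+\eta\,\mathbb E\|v_j\|_2.$$

Finally, sum over $j$ and average over $\omega$. Equation (4) for single keys gives $\sum_j\mathbb E\bar u_j\le g$. Together with (5), (6), and (8), this yields
$$\frac{1-\eta}g\le\frac{(\beta+2\eta+\delta)(1+28\eta)}{1-\eta}+\alpha+7\eta.$$
Since $\eta\le1/2$, it follows that $1/g\le\alpha+\beta+C(\eta+\delta)$. ∎

### E. Proof of Corollary 1

Let $s=\lfloor a\rfloor$. For every fixed $\eta$, Theorem 2 applies for all large $d$. If $s\ge1$, then for every fixed $\gamma$, the protocol of Theorem 1 uses at most $d^a$ dummies for all large $d$. Letting $\eta$ and $\gamma$ tend to zero gives the limit.

For $1\le s\le\kappa/2$, the variable $B$ in (3) has variance at least $s/2$ and fourth central moment at most $4s^2$. By (2) and (3), $1-p(\kappa,s)=\Omega(s^{-1/2})$. This proves the last claim. ∎

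## Appendix B. Proofs of Statements in Section VI

### A. Proof of Lemma 3

This is the standard random construction of a lossless expander; see [12]. Let
$$u=\lceil\ln(3d)\rceil,\quad r=\lceil u/\gamma\rceil,\quad D=r+u,\quad b=\lceil e^2\kappa D/u\rceil.$$
Form $D$ groups of $b$ blocks. Each key independently joins one uniform block in each group.

Fix a set of $i\le\kappa$ keys and expose its $iD$ choices in order. Each choice repeats an earlier block with conditional probability at most $\kappa/b$. The probability of at least $ui$ repeats is therefore at most
$$\binom{iD}{ui}(\kappa/b)^{ui}\le\left(\frac{eD\kappa}{ub}\right)^{ui}\le(3d)^{-i}.$$
A union bound over all such sets gives failure probability at most $1/2$. Hence there is a choice in which every set of $i\le\kappa$ keys meets at least $ri$ blocks. Hall's theorem, applied to $r$ copies of each key, gives the assignment. ∎

### B. Proofs of Theorems 3 and 4

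Both $M_1$ and $M_2$ are decoders, and $L=2d(D+\kappa)+m$. Lemmas 1 and 3 give the privacy and cost bounds.

Let $c'$ be the label counts of the fake users. Then $M_ic=H+M_ic'$ for $i=1,2$, and so
$$\hat H=H+\xi+F,\qquad F=\min\{M_1c',M_2c'\}\ge0.$$
Without fake users, $F=0$. The frequency estimate is then unbiased, with variance at most $2\sigma_2^2/n^2=36\kappa\ln(2/\delta)/(\varepsilon^2n^2)$.

A fake user can put key $k$ in at most $D$ block queues, with one pair in each. Thus, $F_{k,1}+F_{k,-1}\le n'D/r\le(1+\gamma)n'$. She can put at most $\kappa$ pairs in the free queues, so $\sum_{k,v}F_{k,v}\le\kappa n'$. The frequency gain equals
$$\frac{\sum_{k\in T}\sum_v\mathbb EF_{k,v}}{n+n'}-\lambda\Phi(T),$$
which gives the stated bound. With one block per key, the same argument applies with $D/r=1$.

For (1), fix the fake uploads. The ratio of the expected numerator and denominator of $\hat\Psi_k$ exceeds $\Psi_k$ by
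$$\frac{F_{k,1}(1-\Psi_k)-F_{k,-1}(1+\Psi_k)}{n\Phi_k+F_{k,1}+F_{k,-1}}\le\frac{F_{k,1}(1-\Psi_k)}{n\Phi_k+F_{k,1}}.$$
The right-hand side is nondecreasing in $F_{k,1}$, and $F_{k,1}\le(1+\gamma)n'$. ∎

## Appendix C. Proofs of Statements in Section VII

### A. Proof of Lemma 4

Let $\ell=\ln(mA/\eta)$. For a label $y$ of queue $j$, let $p_{j,y}$ be the smaller of its probabilities under $P_0$ and $P_1$. Put
$$t_{j,y}=\max\left\{0,\left\lfloor np_{j,y}-\sqrt{2np_{j,y}\ell}\right\rfloor\right\}.$$
Let $c^0$ and $c^1$ be independent label-count vectors of $n$ genuine users with data from $P_0^n$ and $P_1^n$, respectively. By the Chernoff bound and a union bound, both are coordinatewise at least $t$, except with probability $2\eta$.

In each queue, $\sum_yp_{j,y}\ge1-\Delta$ and $\sum_y\sqrt{p_{j,y}}\le\sqrt A$. Hence
$$n-\sum_yt_{j,y}\le n\Delta+\sqrt{2nA\ell}+A\le n'.$$

When the genuine data come from $P_i^n$, the attacker samples $c^{1-i}$ itself. If $c^{1-i}\ge t$, the fake users send $c^{1-i}-t$ and fill their remaining positions with $\bot$. The number of these fillers is deterministic.

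Outside the exceptional event, the total counts in both cases are $c^0+c^1-t$ plus the same fillers. The shuffler's coins are independent of the uploads, so the two views can be coupled to agree with probability at least $1-2\eta$. ∎

### B. Proof of Theorem 5

Let $x$ be a uniform subset of $[\kappa]$, with all values equal to $1$. Its membership bits $x_1,\dots,x_\kappa$ are independent, so $\sum_kI(x_k;Y_j\mid\omega)\le\ln A$ for each $j$. Some key $k$ therefore satisfies
$$\sum_jI(x_k;Y_j\mid\omega)\le\frac{m\ln A}\kappa.$$

Let $P_i$ be the law of $x$ given $x_k=i$. By Pinsker's inequality, $\mathbb E_\omega\Delta(P_0,P_1)^2\le2m\ln A/\kappa$. By Markov's inequality, $\Delta(P_0,P_1)^2\le20m\ln A/\kappa$ with probability at least $9/10$. Set
$$w=\min\left\{1,\frac{n'}{2n}\sqrt{\frac\kappa{20m\ln A}}\right\},\qquad P_1'=(1-w)P_0+wP_1.$$

For these values of $\omega$, we have $n\Delta(P_0,P_1')\le n'/2$, so Lemma 4 applies with $\eta=1/20$. Including $\omega$, the two attacked views are within total variation distance $1/5$.

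Key $k$ has probability $0$ under $P_0$ and $w$ under $P_1'$. Any estimator therefore errs by at least $w/2$ with probability at least $2/5$ in one of the two cases. The bound follows from $4\sqrt{20}<18$. ∎

### C. Proof of Theorem 6

Let $\bar d<2d$ be the least power of two that is at least $d$. Let $\chi_1,\dots,\chi_{\bar d}$ be the rows of the Hadamard matrix of that order. For a set $S$ of at most $s$ keys, write $\mathbf 1_S=\sum_y\theta_y\chi_y$. By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_y|\theta_y|\le\sqrt s$.

Encode $S$ as $(y,\operatorname{sign}\theta_y)$ with probability $|\theta_y|/\sqrt s$, and as $\bot$ otherwise. Give $(y,\pm)$ the weight $\pm\sqrt s\,\chi_y$, and give $\bot$ weight zero. There are at most $4d$ labels, the expected weight is $\mathbf 1_S$, and every weight has entries in $[-\sqrt s,\sqrt s]$. Taking $s=\kappa$ gives the claim for one queue, and hence for $m=O(\log d)$.

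For larger $m$, apply Lemma 2 with $\gamma=1$ and $s=\lceil C'\kappa\log d/m\rceil\le\kappa$. For a large enough constant $C'$, it uses at most $m$ blocks. In queue $j$, encode the keys assigned to $B_j$ as above, restrict the weights to $B_j$, and divide them by $r$.

The expected total weight is the indicator of the user's keys. Each key lies in at most $4r$ blocks, so any upload contributes at most $4\sqrt s$ to it in absolute value.

The shuffler adds the dummies $Z$ of Section V-A without a side message, and the data collector subtracts their expected weight. Any two uploads have label counts at squared distance at most $2m$. The proof of Lemma 1 therefore gives privacy for every pair of uploads, and averaging over the encoder's coins preserves it. Each user's contribution is bounded and the dummies do not depend on $n$, so the variance tends to zero. ∎
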